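# One Round or Many: When Do Accuracy Markets Settle?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an accuracy market, providers compete for users by choosing classifiers. Such markets have been observed to stabilize within one or two rounds of retraining. We ask which model classes guarantee this, and give a complete answer for binary labels. If the class is a product of classes of VC dimension at most one, a single round reaches equilibrium, for any data and any number $n$ of providers. For every other class, some dataset forces at least $\lfloor n/2\rfloor$ rounds, even when all providers start at the most accurate classifier. We then show that for linear classifiers with just two features and equally weighted users, exponentially many rounds can be needed from this start, and finding an equilibrium is PLS-complete. With one feature, an equilibrium can be found in polynomial time.

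## 1. Introduction

A provider of predictions gains most from users on whom its rivals err. Every model update therefore changes the learning problem of all other providers, and may prompt them to update in turn. Einav & Rosenfeld (2025) call this setting an *accuracy market*, and find that the chain of updates is very short. They prove that two providers using threshold classifiers settle in one round. In their experiments with linear models and tree ensembles, up to six providers nearly settle in two.

Since speed is proved for one model class and observed for others, it is natural to ask: *what property of the class makes a market settle?* Is there a hierarchy in which richer classes need two rounds, or three? We consider these questions from three perspectives.

For the **learner**, we identify the classes in which one update is always enough. These split the feature space into groups, and allow an independent rule of VC dimension at most one in each. Group-specific thresholds are an example. In these classes, a rival's best response never increases a provider's regret.

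For the **market**, we show that there is no hierarchy. Every other class needs a number of rounds that grows at least linearly in $n$. So a class that always settles in two rounds, or in any fixed number, always settles in one.

For a **planner** who would like to compute the outcome directly, we locate the boundary of tractability for linear classifiers. It lies between one feature and two, although exact best responses are easy to compute on both sides.

## 2. Related work

Ben-Porat & Tennenholtz (2019) show that competing predictors play a potential game and reach approximate equilibria in polynomially many steps. A remark following their Lemma 3.9 suggests a polynomial bound for exact equilibria as well. Theorem 2 rules this out already in the plane. The closest hardness result is that of Deng et al. (2023), who prove PLS-completeness with equally weighted users when strategies are *arbitrary* sets of users. We borrow their idea of encoding large weights as sums of fractions using passive players. Our strategies must all be halfplanes, and our initial state must be the accuracy maximizer.

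More broadly, our work relates to convergence in congestion games. Fotakis (2010) proves convergence in $n$ steps on extension-parallel networks, and Fujishige et al. (2015) trace this to M-convexity of the potential. Given the tree structure of classes of VC dimension one (Ben-David, 2015), the fast half of our dichotomy is a close relative of these results. Its proof uses the four-point condition for tree metrics (Buneman, 1974), as does the classical two-sweep method for finding a tree's diameter. Our main addition is the converse, together with the linear gap. Ackermann et al. (2008) characterize polynomial convergence by matroids when players may have different strategy sets. When all players share one class, as here, a different structure emerges.

## 3. Setup

There are $n\ge2$ providers with a shared nonempty class $H\subseteq\{0,1\}^{\mathcal X}$. The sample $S$ lists $m$ equally weighted users $(x,y)$, and feature vectors may repeat. A state is a tuple $\mathbf h=(h_1,\dots,h_n)\in H^n$. If $\kappa(x,y)$ providers are correct on user $(x,y)$, then the market share of provider $i$, measured in users, is
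$$\mu_i(\mathbf h)=\sum_{(x,y)\in S:\ h_i(x)=y}\frac1{\kappa(x,y)}.$$

Let $m_x^y$ count the users $(x,y)$. When $j$ rivals predict 1 at $x$, a provider's *gain* from predicting 1 rather than 0 there is
$$\gamma_x(j)=\frac{m_x^1}{j+1}-\frac{m_x^0}{n-j},\tag{1}$$
which is non-increasing in $j$.

**Equilibrium.** The *regret* of provider $i$ is $\max_{h\in H}\mu_i(h,\mathbf h_{-i})-\mu_i(\mathbf h)$. A state with no regret is a pure Nash equilibrium (PNE). Any unilateral switch changes the mover's share by exactly the change in Rosenthal's potential,
$$\Phi(\mathbf h)=\sum_{(x,y)\in S}\ \sum_{k=1}^{\kappa(x,y)}\frac1k .$$

**Dynamics.** In each *round*, providers $1,\dots,n$ best-respond in turn. A provider with no regret keeps its classifier, and other ties are broken arbitrarily. We count rounds until the state is a PNE. We write $h^{\rm opt}$ for any classifier of maximal accuracy on $S$.

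## 4. Analysis

We begin with classes of VC dimension one, then classify all classes, and finally turn to linear classifiers. Proofs are in Appendix A. Recall that $H$ *shatters* a set if it realizes all of its labelings, and that VC dimension at most one means that no pair is shattered.

### 4.1. Warmup: accuracy markets of VC dimension one

Fix all providers but two, and let $\Psi(f,g)=\Psi(g,f)$ be the potential when these two play $f$ and $g$.

**Lemma 1.** *If $H$ has VC dimension at most one, then for all $f,f',g,g'\in H$,*
$$\Psi(f,g)+\Psi(f',g')\le\max\{\Psi(f',g)+\Psi(f,g'),\ \Psi(f,f')+\Psi(g,g')\}.$$

This prevents one update from triggering another.

**Proposition 1.** *Let $H$ have VC dimension at most one. If a provider switches to a classifier at which its regret is $\varepsilon$, then every other provider's regret grows by at most $\varepsilon$.*

### 4.2. Accuracy markets for general model classes

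VC dimension alone cannot be the answer. The class of all functions also settles in one round, because each point then forms a separate market. The following definition covers both cases.

**Definition 1.** $H$ is *groupwise simple* if $\mathcal X$ can be partitioned into groups such that:

1. no pair of points from the same group is shattered; and
2. a labeling of a finite set is realized by $H$ whenever its restriction to each group is.

**Theorem 1 (Dichotomy).** *Let $H$ be any class.*

1. ***One round:*** *If $H$ is groupwise simple, then for every $n$, sample and initial state, the state after one round is a PNE.*
2. ***Many rounds:*** *Otherwise, for every $n\ge2$, some sample and common initial classifier require at least $\lfloor n/2\rfloor+1$ rounds. For every $n\ge4$, some sample requires at least $\lfloor n/2\rfloor$ rounds when all providers start at $h^{\rm opt}$. Both samples have size $O_H(n^4)$.*

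In particular, if every duopoly over $H$ settles in one round, then so does every larger market. The fast case also tolerates imperfect training.

**Corollary 1.** *If $H$ is groupwise simple and each response is within $\varepsilon$ of optimal, then after one round all regrets are at most $n\varepsilon$.*

The slow case relies on a three-point pattern that every other class contains.

**Lemma 2.** *Suppose $H$ is not groupwise simple. Then there are distinct points $x_1,x_2,x_3$ and a labeled finite set $C$ of other points with the following properties. The subclass $H'$ consistent with $C$ shatters $\{x_1,x_2\}$. After possibly swapping label names at some points, the function*
$$F(\alpha,\beta)=\max\{h(x_3): h\in H',\ h(x_1)=\alpha,\ h(x_2)=\beta\}$$
*satisfies $F(0,0)=1$, $F(1,0)=0$ and $F(0,1)\le F(1,1)$.*

**Corollary 2.** *A class that shatters every pair of points, but not every finite set, falls in the slow case.*

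This includes linear classifiers, intervals, and decision trees of bounded depth on real features. Even allowing a threshold to face either way takes the worst case from one round to $\Omega(n)$.

### 4.3. Accuracy markets with linear classifiers

Now let $H$ consist of the classifiers $\mathbb 1\{w^\top x+b>0\}$ on $\mathbb R^d$. The input is an explicit list of users with rational features, together with $n$ in unary. For fixed $d$, best responses take polynomial time by enumeration.

**Theorem 2.** *Fix $d\ge2$.*

1. *Finding a PNE is PLS-complete.*
2. *For some $c>0$, there are arbitrarily large markets with $n\le m$ that require at least $2^{m^c}$ rounds when all providers start at $h^{\rm opt}$.*

Unless all PLS problems are solvable in polynomial time, two features are necessary for hardness.

**Proposition 2.** *For $d=1$, a PNE can be found in polynomial time.*

## 5. Method

All providers share one class, so the data must give them different roles. Both lower bounds achieve this with two tools.

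**Quotas.** For $0<\theta<n+1$ with $2\theta$ an integer, a *$\theta$-point* holds $2\theta$ positive and $2(n+1-\theta)$ negative users. By Eq. (1), its gain is
$$\gamma(j)=\frac{2(n+1)(\theta-j-1)}{(j+1)(n-j)}.$$
A provider thus prefers label 1 if $j+1<\theta$, prefers 0 if $j+1>\theta$, and is otherwise indifferent. A strict preference is worth at least $4/(n+1)>1/n$. The majority label is 1 if $\theta>(n+1)/2$, and 0 if $\theta<(n+1)/2$.

When $\theta=q+\frac12$ for an integer $q$, we say the point has *quota* $q$. A provider then prefers 1 exactly when fewer than $q$ rivals predict 1.

**Tiers.** We describe a sample as a list of tiers. Working backwards from the last, which appears once, we replicate each tier $nT+1$ times, where $T$ is the number of users in all later tiers. Payoffs from a tier always refer to a single copy.

A switch is then strictly profitable whenever it gains at least $1/n$ in some tier and loses nothing in earlier tiers. The same priority order governs accuracy. With constantly many tiers, the sample grows only polynomially.

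**Example.** Linear classifiers on points $x_3<x_2<x_1$ of the line satisfy Lemma 2 with $C=\varnothing$. For $n=6$, the construction behind Theorem 1 gives the run below. Entries are the predictions at $(x_3,x_2,x_1)$.

| Round | $h_1$ | $h_2$ | $h_3$ | $h_4$ | $h_5$ | $h_6$ |
|---|---|---|---|---|---|---|
| 0 | 001 | 001 | 001 | 001 | 001 | 001 |
| 1 | **110** | **110** | **100** | 001 | 001 | 001 |
| 2 | **111** | 110 | 100 | **100** | 001 | 001 |
| 3 | 111 | **111** | 100 | 100 | **100** | 001 |

In the first round, a quota at $x_2$ separates early movers from late ones. Afterwards, a late mover opens a vacancy at $x_1$ that only an early mover wants to fill, so each vacancy costs a full round.

## 6. Discussion

Guaranteed fast convergence is a structural property of the model class, and the standard classes lack it. The speed seen in experiments must therefore come from elsewhere: the data, the small number of providers, or inexact optimization.

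Our lower bounds concern exact equilibria on constructed samples, and use small improvements. They are consistent with fast convergence to approximate equilibria. We leave open the classification for more than two labels, and for providers with different classes.

## Impact Statement

This work is theoretical. It cautions against inferring the stability of large markets from simulations of small ones, but does not show that deployed markets converge slowly.

## A. Proofs

### Lemma 1 (Four-point inequality)

*Proof.* Suppose $j$ of the fixed providers predict 1 at $x$. Up to a constant, $x$ contributes
$$\frac{\gamma_x(j)+\gamma_x(j+1)}2\,\big(f(x)+g(x)\big)+\lambda_x\mathbb 1\{f(x)\ne g(x)\}$$
to $\Psi(f,g)$, where $\lambda_x=(\gamma_x(j)-\gamma_x(j+1))/2\ge0$.

The three sums in the lemma correspond to the three pairings of four classifiers. The first term above contributes equally to all three sums. So does the second, unless $x$ splits the classifiers two against two. In that case it contributes 0 to the pairing that matches the split, and $2\lambda_x$ to each of the other two.

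Two points inducing different two-against-two splits would be shattered, so at most one such split occurs. Hence the largest of the three sums is attained at least twice. ∎

### Proposition 1 (Regret)

*Proof.* Let provider $i$ play $f$ with regret $\rho$, and let a rival switch from $g$ to $g'$. Take any $f'\in H$. If the first sum attains the maximum in Lemma 1, then
$$\Psi(f',g')-\Psi(f,g')\le\Psi(f',g)-\Psi(f,g)\le\rho .$$
Otherwise,
$$\Psi(f',g')-\Psi(f,g')\le[\Psi(f,f')-\Psi(f,g')]+[\Psi(g',g)-\Psi(f,g)]\le\varepsilon+\rho .$$
The first bracket is a deviation of the rival after its switch. The second is a deviation of $i$ before the switch. ∎

### Theorem 1, part 1, and Corollary 1 (One round)

*Proof.* By condition 2 of Definition 1, a provider's regret is the sum of its regrets in the markets formed by the individual groups. By condition 1, Proposition 1 applies in each group. Summing shows that its conclusion holds for $H$.

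Right after its own move, a provider has regret at most $\varepsilon$. Each later move in the round adds at most $\varepsilon$. This gives Corollary 1, and $\varepsilon=0$ gives part 1. ∎

### Lemma 2 (Three-point pattern)

*Proof.* It suffices to find $H'$ shattering $\{x_1,x_2\}$ such that $F$ depends on both arguments. To see this, let $\Delta_\beta=F(0,\beta)-F(1,\beta)$. If $\Delta_0=\Delta_1=0$ then $F$ ignores $\alpha$, and if $\Delta_0=\Delta_1=\pm1$ it ignores $\beta$. So $\Delta_0\ne\Delta_1$. Rename labels at $x_2$ so that $\Delta_0\neq0$, and then at $x_1$ so that $\Delta_0=1$. Now $\Delta_1\le0$, as required.

On the points where $H$ is not constant, write $x\approx x'$ if $x=x'$ or $\{x,x'\}$ is not shattered.

**Case 1: $\approx$ is not transitive.** Take $x_1\approx x_3\approx x_2$ with $\{x_1,x_2\}$ shattered, and let $C=\varnothing$. Some pattern $(\alpha,c)$ is missing on $(x_1,x_3)$, and some pattern $(\beta,c')$ is missing on $(x_2,x_3)$.

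If $c\ne c'$, then $(\alpha,\beta)$ would be missing on $(x_1,x_2)$. So $c=c'$, and we name this label 1. Then $h(x_3)=1$ forces $(h(x_1),h(x_2))=(1-\alpha,1-\beta)$. Since $H$ is not constant at $x_3$, $F$ equals 1 on exactly one input, and so depends on both arguments.

**Case 2: $\approx$ is transitive.** Take its classes as groups, with one more group for the constant points. Condition 1 holds, so condition 2 fails. Let $Z$ be a minimal finite set on which it fails, and rename labels so that the offending labeling is all zeros.

For each $z\in Z$, minimality shows that the zero labeling of $Z\setminus\{z\}$ is realized. Since the zero labeling of $Z$ is not, $H$ realizes the labeling $e_z$ of $Z$ whose only 1 is at $z$.

The set $Z$ meets at least two groups. The labelings $e_z$ show that it has no constant point, so it contains a shattered pair. Thus some realized labeling of $Z$ has at least two ones. Choose one with the fewest ones, and let $T$ be its support.

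- If $|T|\ge3$, take $x_1,x_2,x_3\in T$ and label $C=Z\setminus T$ by zeros. On $T$, the class $H'$ realizes exactly the unit labelings and the all-ones labeling. So it shatters $\{x_1,x_2\}$, and $F(\alpha,\beta)=\mathbb 1\{\alpha=\beta\}$.
- If $T=\{x_1,x_2\}$, then $Z\ne T$, because $Z$ contains a shattered pair but is not itself shattered. Take $x_3\in Z\setminus T$ and label $C=Z\setminus\{x_1,x_2,x_3\}$ by zeros. Then $H'$ realizes $100,010,110,001$ but not $000$. After swapping labels at $x_3$, we get $F(\alpha,\beta)=\alpha\vee\beta$. ∎

### Theorem 1, part 2 (Many rounds)

*Proof.* Fix an integer $1\le k\le n/2$, and take the pattern from Lemma 2. The tiers are:

1. One user at each point of $C$, with its given label.
2. An $(n-k)$-point at $x_1$, and a point of quota $k$ at $x_2$.
3. One positive user at $x_3$.
4. One positive user at $x_1$.

The sample has size $O((|C|+1)n^4)$.

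**Best responses.** Suppose $j_1$ rivals predict 1 at $x_1$, and $j_2$ predict 1 at $x_2$. By tier 1, a best response lies in $H'$. Let $(\alpha,\beta)$ be its predictions at $(x_1,x_2)$. Since $H'$ shatters this pair, it follows every strict preference in tier 2. By tier 3, it predicts $F(\alpha,\beta)$ at $x_3$.

If tier 2 is indifferent at $x_1$, then $\alpha$ maximizes $F(\cdot,\beta)$, and tier 4 breaks ties toward 1. By Lemma 2, this means $\alpha=\beta$. So the best response is unique on $S$, and is given by
$$\beta=\mathbb 1\{j_2<k\},\qquad \alpha=\begin{cases}1&j_1<n-k-1,\\ \beta&j_1=n-k-1,\\ 0&j_1>n-k-1.\end{cases}$$

**The first round.** Start everyone at a classifier in $H'$ with $(\alpha,\beta)=(1,0)$. Providers $1,\dots,k$ switch to $(0,1)$, provider $k+1$ switches to $(0,0)$, and the rest stay. From then on, exactly the first $k$ providers have $\beta=1$.

**Later rounds.** We claim that after round $r$, for $1\le r\le k$, the providers with $\alpha=1$ are
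$$\{1,\dots,r-1\}\cup\{k+r+1,\dots,n\}.$$
This set has size $n-k-1$, and the claim holds for $r=1$. For $r<k$, round $r+1$ proceeds as follows.

- Providers $1,\dots,r-1$ see $j_1=n-k-2$ and stay.
- Provider $r$ sees $j_1=n-k-1$ and has $\beta=1$, so it switches to $\alpha=1$.
- Providers $r+1,\dots,k+r$ see $j_1=n-k$ and stay.
- Provider $k+r+1$ sees $j_1=n-k-1$ and has $\beta=0$, so it switches to $\alpha=0$.
- The rest see $j_1=n-k-2$ and stay.

This proves the claim. After each round $r\le k$, provider $r$ is not best-responding, so at least $k+1$ rounds are needed. Taking $k=\lfloor n/2\rfloor$ gives the first bound.

For $k=\lfloor n/2\rfloor-1$ we have $k+\frac12<\frac{n+1}2<n-k$. The majority labels in tier 2 are then $(1,0)$. Hence every $h^{\rm opt}$ lies in $H'$ and has $(\alpha,\beta)=(1,0)$, which gives the second bound. ∎

### Corollary 2

*Proof.* Condition 1 would force all groups to be singletons. Condition 2 would then make every finite set shattered. ∎

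### Theorem 2 (Linear classifiers)

For fixed $d$, the labelings of $S$ can be enumerated in polynomial time, and $\Phi$ has polynomially many bits. So the problem is in PLS. For the lower bounds it suffices to treat $d=2$.

We reduce from **Odd Max Bisection/Flip**. An instance has an odd number $N\ge3$ of vertices and nonnegative integer weights $w_{uv}$, which are zero on non-edges. A solution is a cut $\sigma\in\{0,1\}^N$ whose sides differ in size by one. A move transfers a vertex from the larger side to the smaller, and the goal is a local maximum of the cut weight.

Manthey et al. (2023, Theorem 3) prove that this problem is PLS-complete. They also give polynomial-size instances with an initial solution from which every improving path to a local optimum is exponentially long.

Fix an instance and a solution $\sigma^0$. Let $R\ge1$ be least such that the product $Q$ of the first $R$ primes exceeds $\sum w_{uv}$, and let $D$ be the $R$-th prime. Set
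$$L=8ND,\qquad M=LN^2,\qquad n=2M+1,\qquad \tau=\frac1{20M},\qquad\delta=\frac{\tau}{20N}.$$
Both $R$ and $D$, and hence $n$, are polynomial in the input length.

**Reference lines.** We write points as $(t,z)$, and call the integers $-M,\dots,M$ *slots*. For each vertex $v\in\{1,\dots,N\}$, slot $Lv^2$ is *active* and has two reference lines,
$$\ell_v^s(t)=Lv(v-t)+(1-2s)Dt,\qquad s\in\{0,1\}.$$
Every other slot $i$ is *passive*, with the single reference line $z=i$. All slopes have magnitude at most $M$.

**Tiers 1–4.**

- *Tier 1 (anchors).* Place positive users at $(0,M+\delta)$ and $(1,3M)$, and negative users at $(0,-M-\delta)$ and $(1,-3M)$.
- *Tiers 2 and 3 (the wall).* For $-M\le a<M$, place points of quota $M+a+1$ at $(0,a+\delta)$ and $(0,a+1-\delta)$. We say they have *level* $a$. Levels $a\ge0$ form tier 2, and levels $a<0$ form tier 3.
- *Tier 4 (gates).* For each reference line $\ell$ of each slot $i$, place $M+i+1$ positive users at $(\tau,\ell(\tau)+\delta)$ and $M-i+1$ negative users at $(\tau,\ell(\tau)-\delta)$.

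A classifier is *upright* if it is correct on the anchors. It then predicts 1 above a line whose slope has magnitude below $5M$. It is *in slot $i$* if it also predicts 0 at $(0,i-\delta)$ and 1 at $(0,i+\delta)$. It *follows* a reference line of that slot if it is also correct on both points of that line's gate. The classifier defined by a reference line follows that line.

A state is *legal* if each slot holds one provider, and that provider follows a reference line. A legal state encodes the vector $\sigma\in\{0,1\}^N$ for which slot $Lv^2$ follows $\ell_v^{\sigma_v}$.

**Helpful claim 1.** *A classifier's slot determines its predictions on the gates of all other slots. Suppose a provider in slot $i$ has $M+i$ rivals in lower slots and $M-i$ in higher slots. Then, within slot $i$, all classifiers that follow a reference line have the same tier-4 payoff, and all others earn one less.*

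*Proof.* At $t=\tau$, a line in slot $j$ has height within $\delta+\frac14<\frac12$ of $j$. The gate points of slot $i$ have height within $\delta+\frac1{20}<\frac12$ of $i$. So on these points, lower slots predict 1 and higher slots predict 0.

With the stated rivals, each gate point of slot $i$ pays exactly 1 for a correct prediction. A gate therefore pays 2 if its line is followed, and 1 otherwise. The two gates of an active slot have centers $2D\tau>2\delta$ apart, so at most one line can be followed. ∎

The last two tiers use the following points. The *starter* of $v$ is
$$p_v=\begin{cases}\big(v-\frac12,\ \frac{Lv}2+\frac12\big)&\text{if }\sigma^0_v=0,\\[2pt] \big(v+\frac12,\ -\frac{Lv}2+\frac12\big)&\text{if }\sigma_v^0=1.\end{cases}$$
For each pair $u<v$, the *crossing points* are $(u+v,\,-Luv+a-\frac12)$ for $a=1,\dots,D$. We say that $v$ *owns* its starter and the crossing points of all pairs containing $v$.

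**Helpful claim 2.** *At starters and crossing points, a classifier that follows a reference line predicts as that line does. Slot $Lv^2$ predicts $\sigma_v$ at points owned by $v$, and all other predictions at these points are independent of $\sigma$. At the crossing points of $u,v$, the number of other slots predicting 1 takes $D$ consecutive values.*

*Proof.* A line that follows $\ell$ is within $\delta$ of $\ell$ at $t=0$ and at $t=\tau$. On $[0,2N]$ it is therefore within $\delta+4N\delta/\tau<\frac12$ of $\ell$.

A point owned by $v$ has half-integer height, so its vertical distance from every passive line is at least $\frac12$. It lies above $\ell_v^1$ and below $\ell_v^0$, at distance at least $\frac12$ from each. It is also within $D$ of their midline $Lv(v-t)$.

If $v'$ does not own the point, the midlines of $v$ and $v'$ differ there by
$$L\,|v'-v|\,|v'+v-t|\ge L/2=4ND.$$
Both reference lines of $v'$ are within $2ND$ of their own midline. They thus pass on the same side of the point, at distance at least 1.

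Finally, the only reference line between two consecutive crossing points is a passive line at a negative integer height. ∎

**Tier 5.** Let $j_v$ be the number of slots other than $Lv^2$ that predict 1 at $p_v$ in legal states. Make $p_v$ a $(j_v+1)$-point. In legal states, the provider in slot $Lv^2$ is then indifferent at $p_v$.

**Helpful claim 3.** *Tier 6 can be built in polynomial time so that its potential on legal states is, up to a constant,*
$$G(\sigma)=\sum_{u<v}\Big(R+1+\frac{w_{uv}}Q\Big)\mathbb 1\{\sigma_u\ne\sigma_v\}.$$

*Proof.* Fix $u<v$ and an integer $1\le e\le D$. Consider a crossing point at which $k$ other slots predict 1, and suppose $e$ divides $(k+1)(k+2)$. Placing $(k+1)(k+2)/e$ positive users there contributes, up to a constant,
$$\frac{k+1}{e}(\sigma_u+\sigma_v)+\frac{\sigma_u\vee\sigma_v}{e}\;=\;\frac{k+2}{e}(\sigma_u+\sigma_v)-\frac{\sigma_u\wedge\sigma_v}{e}.$$
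By Helpful claim 2, we can do this once at a point with $e\mid k+1$, and once at a point with $e\mid k+2$. Call the result an *$e$-block*. It contributes $\mathbb 1\{\sigma_u\ne\sigma_v\}/e$, plus a positive integer multiple of $\sigma_u+\sigma_v$.

For each prime $p\le D$, choose $0\le c_p<p$ with $c_pQ/p\equiv w_{uv}\pmod p$. By the Chinese remainder theorem,
$$c_1=R+1+\frac{w_{uv}}Q-\sum_p\frac{c_p}p$$
is an integer, and it lies between 1 and $R+1$. Use $c_1$ blocks with $e=1$, and $c_p$ blocks with $e=p$ for each $p$. Over all pairs, this gives $G(\sigma)+\sum_vb_v\sigma_v$ for polynomially bounded integers $b_v\ge0$.

To cancel the last sum, place $b_v(M-Lv^2+1)$ negative users at $(\tau,\ell_v^0(\tau)-\delta)$. Exactly $M-Lv^2$ other providers are correct on these users, and slot $Lv^2$ is correct if and only if $\sigma_v=0$. They thus contribute $b_v(1-\sigma_v)$, up to a constant. ∎

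This completes the sample, which has polynomial size $m\ge n$.

**Helpful claim 4.** *Every PNE is legal, and a best response in a legal state leads to a legal state.*

*Proof.* In a PNE, tier 1 makes all providers upright. Suppose that at some wall point $p$, fewer providers predict 1 than its quota. Among those predicting 0 at $p$, choose one with the fewest zeros on the wall, and move it to a horizontal line just below $p$.

Every wall point at which its prediction changes had the same number of providers predicting 1 as $p$, and has at least the quota of $p$. The provider gains at all these points and remains upright, which is a contradiction. If a quota is exceeded, argue symmetrically: among providers predicting 1 at $p$, move one with the fewest ones to just above $p$.

So all quotas are met exactly, which places one provider in each slot. By Helpful claim 1, each follows a reference line.

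In a legal state all quotas are met, so each provider strictly prefers its current prediction at every wall point. A best response therefore stays in its slot, and by Helpful claim 1 it follows a reference line. ∎

**Helpful claim 5.** *If all providers start at $h^{\rm opt}$, then the state after one round is legal and encodes $\sigma^0$.*

*Proof.* The majority label is 1 throughout tier 2 and 0 throughout tier 3. Hence $h^{\rm opt}$ is in slot 0, and by tier 4 it follows the line $z=0$.

We show by induction that providers take the slots in the order $M,\dots,1,-M,\dots,-1,0$. Let $i$ be the next slot in this order. At level $a$, the number of the mover's rivals predicting 1 is:

- $M+\max(i,a)$, if $i\ge1$ and $a\ge0$;
- $M+a$, if $i\le0$ and $a\ge0$;
- $M+\min(i,a+1)$, if $i\le0$ and $a<0$.

The quota is $M+a+1$, so in each case the mover prefers 1 exactly when $a\ge i$. For $i\ge1$, tier 2 alone forces slot $i$. For $i\le0$, tiers 2 and 3 do. The mover has $M+i$ rivals in lower slots and $M-i$ in higher ones, so by Helpful claim 1 it follows a reference line.

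If $i=Lv^2$, the two reference lines tie in tiers 1–4, and within tier 5 they differ only at $p_v$. Rivals that have already moved predict at $p_v$ as in a legal state. The others, one for each slot still to be assigned, follow $z=0$.

- If $\sigma_v^0=0$, these waiting rivals all predict 1 at $p_v$. In a legal state, the passive slot $Lv/2+1$, which is still unassigned, predicts 0. So more than $j_v$ rivals predict 1, and the mover chooses $\ell_v^0$.
- If $\sigma_v^0=1$, they all predict 0 at $p_v$. In a legal state, the unassigned slot $-M$ predicts 1. So fewer than $j_v$ rivals predict 1, and the mover chooses $\ell_v^1$. ∎

*Proof of Theorem 2.* In a legal state, switching between the two lines of an active slot leaves the mover's payoff from tiers 1–5 unchanged. By Helpful claim 3, its share changes by the change in $G$. Write
$$G(\sigma)=(R+1)\,|\sigma|\,(N-|\sigma|)+\operatorname{cut}(\sigma)/Q,$$
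where $|\sigma|$ counts the ones in $\sigma$. The last term lies in $[0,1)$.

If the sides of $\sigma$ differ by at least three, any flip from the larger side increases $G$. If they differ by one, any flip from the smaller side decreases $G$, and a flip from the larger side changes only the last term. Together with Helpful claim 4, this shows that every PNE encodes a locally optimal bisection. This proves part 1.

For part 2, take the exponential instances of Manthey et al., with their initial solutions as $\sigma^0$. By Helpful claim 5, the market encodes $\sigma^0$ after one round. It remains legal by Helpful claim 4, and every later update is an improving move of the bisection instance. Each round makes at most $N$ such moves. Since $m$ is polynomial in the instance size, at least $2^{m^c}$ rounds are needed for some $c>0$. ∎

### Proposition 2 (One feature)

*Proof.* Sort the distinct sample points. Every classifier is non-decreasing or non-increasing along them. Suppose $n_+$ providers are of the first kind and $n-n_+$ of the second. Let $A_j$ and $B_j$ count those of each kind that predict 1 at the $j$-th point.

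The feasible counts are exactly the integer sequences with
$$0\le A_1\le A_2\le\dots\le n_+\qquad\text{and}\qquad n-n_+\ge B_1\ge B_2\ge\dots\ge0.$$
The contribution of point $j$ to $\Phi$ depends only on $A_j+B_j$. For each $n_+$, dynamic programming over $(j,A_j,B_j)$ therefore maximizes $\Phi$ in polynomial time. The best of these states is a global maximizer of $\Phi$, and hence a PNE. ∎
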